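# A Projection-Type Method for the Monotone Generalized Linear Complementarity Problem with a Rate Depending Only on the Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the generalized linear complementarity problem (GLCP) over a polyhedral cone, assuming only that it is monotone and solvable. We rewrite it as an affine variational inequality, with a condition number $\kappa$ that is bounded in terms of the matrices and the cone alone. We then propose a projection-type method, which uses an upper bound on $\kappa$ and products with a matrix and its transpose. It reduces the residual to $\varepsilon$ times the initial distance from the solution set in $O(\kappa\log(1/\varepsilon))$ rounds of independent projection steps, and $O(\kappa\log^2(1/\varepsilon))$ steps in all. The constants are absolute, so the bounds do not depend on the constant vectors or the starting point. Within a data-dependent distance of the solution set, the restarted method is Q-linear at a cost of $O(\kappa)$ steps per restart. Under strong monotonicity this holds from every starting point.

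**AMS Subject Classification:** 90C33, 65K15, 90C60

**Key Words:** GLCP, projection-type method, condition number, error bound, linear convergence

## 1. Introduction

Let $F(u)=Mu+p$ and $G(u)=Nu+q$, with $M,N\in\mathbb R^{m\times n}$ and $p,q\in\mathbb R^m$. Let $\mathcal K=\{v: Av\ge0,\ Bv=0\}$, and let $\mathcal K^0=\{A^\top\mu_1+B^\top\mu_2:\mu_1\ge0\}$ be its dual cone. The GLCP asks for $u^*$ with

$$F(u^*)\in\mathcal K,\qquad G(u^*)\in\mathcal K^0,\qquad F(u^*)^\top G(u^*)=0. \tag{1.1}$$

We write $X^*$ for its solution set.

Sun, Zhou and Ren [19, Theorem 4.7] gave a globally Q-linear projection-type method for (1.1). Their argument needs $M$ to have full column rank and

$$\langle Nu,Mu\rangle\ge\beta\|Mu\|^2\quad\text{for all }u,\qquad\beta>0. \tag{1.2}$$

Their stated assumption is semidefiniteness, but this does not imply (1.2), as $N=0$ shows, and $\beta$ enters their rate. Their ratio is at best $1-O(\beta^2/L^2)$, where $L=\|NM_L^{-1}\|$ and $M_L^{-1}=(M^\top M)^{-1}M^\top$. It has the valuable property of being the same for all $p$, $q$ and all starting points.

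Linear convergence is also known for monotone affine problems without (1.2), by work of Tseng [20], Solodov and Tseng [17] and He [6]. Restarted methods give faster rates for linear and convex quadratic programs [1, 10, 11]. These results rest on error bounds such as those of [12, 15]; see [18] for error bounds for the GLCP. Their global rates depend on the constant vectors, and in general on the starting point. Example 5.1 shows that classical projection methods can need on the order of $1/\varepsilon$ steps with one fixed $2\times2$ matrix.

The closest earlier result that avoids this dependence is due to Cole, Hertrich, Tao and Végh [3], and concerns linear programs. For an $m\times n$ constraint matrix $A$ with circuit imbalance $\bar\kappa$, they use $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3)$ gradient steps, times the cube of a logarithm of the data and the accuracy. We know of no published bound of this kind for first-order methods on general monotone complementarity problems.

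In this paper we remove (1.2) and keep a rate that depends only on the matrices and the cone. The role of $\beta$ is taken by a number $\sigma$, the least *nonzero* singular value in a finite family of matrices. It is always positive, and $\sigma\ge\beta$ in the setting of [19]. With $\kappa=L/\sigma$, where $L$ bounds the norm of the matrix, we prove the following for every solvable monotone affine variational inequality over a polyhedron.

- The residual is at most $2^{3-k}$ times the initial distance after $O(\kappa k)$ rounds and $O(\kappa k^2)$ projection steps (Theorem 4.3). For a symmetric matrix, $\sqrt\kappa$ replaces $\kappa$.
- A restarted version converges Q-linearly after a transient. The length of the transient depends on the constant vectors only through the square of a logarithm (Theorem 4.4).

These results apply to every solvable monotone GLCP, with no rank or uniqueness assumption (Corollary 4.5). The order $\kappa$ of the number of rounds is optimal among linear-span methods (Example 5.4). We do not know whether the second logarithm in the total number of steps is necessary.

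Several ingredients are known. Solutions of a linear program are Lipschitz in the right-hand side but not in the cost [13], and proximity of this type is also the basis of [3]. Saddle formulations of nonsymmetric monotone problems are in the spirit of [5]. Our inner loop is the primal-dual step of [2], read as a proximal step as in [7], with Halpern anchoring as in [11, 16]. Its averaging variables follow the primal-dual view of acceleration in [9]. What we add is a proximity theorem for two coupled copies of a monotone problem, and an arrangement of inner loops that exploits it.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $P_C$ and $\mathcal N_C$ for the projection onto, and the normal cone of, a convex set $C$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. A matrix $T$ is monotone if $\langle Tx,x\rangle\ge0$ for all $x$. Arithmetic is exact. Standard facts on variational inequalities can be found in [4].

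## 2. Preliminary

In this section we convert the GLCP into a variational inequality and define its condition number.

**Assumption 2.1.** $\langle Mu,Nu\rangle\ge0$ for all $u\in\mathbb R^n$, and $X^*\ne\emptyset$.

For a monotone matrix $T$ and a nonempty polyhedron $C$, let $\Sigma(h)$ be the solution set of

$$0\in Tx+h+\mathcal N_C(x). \tag{2.1}$$

**Theorem 2.1.** *Under Assumption 2.1, the GLCP reduces to a solvable problem (2.1) with monotone $T$ as follows.*

*(i) Let $M$ have full column rank, and suppose that $m=n$ or that (1.2) holds. Put $C=\mathcal K\cap F(\mathbb R^n)$, $T=MM_L^{-1}NM_L^{-1}$ and $h=q-Tp$. Then $\Sigma(h)=F(X^*)$. If $m=n$, then $C=\mathcal K$ and $T=NM^{-1}$.*

*(ii) For arbitrary $M$ and $N$, there is a problem (2.1) in which $T$ is built from $M,N,A,B$ alone, $C$ is a product of lines and half-lines, and $X^*$ is a coordinate projection of $\Sigma(h)$.*

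*Proof.* (i) The matrix $MM_L^{-1}$ is the orthogonal projector onto the range of $M$. Hence $\langle Tx,x\rangle=\langle Nu,Mu\rangle\ge0$ for $u=M_L^{-1}x$. Moreover, for $x=F(u)$ and $x'\in C$,

$$\langle Tx+h,x'-x\rangle=\langle G(u),x'-x\rangle .$$

If $u\in X^*$, this equals $\langle G(u),x'\rangle\ge0$, so $F(X^*)\subset\Sigma(h)$. For $m=n$, the converse follows by testing $x'=0$, then $x'=2x$, and then any $x'\in\mathcal K$. Under (1.2), the set $\Sigma(h)$ has at most one point, and the converse follows from $X^*\neq\emptyset$.

(ii) Consider the convex quadratic program in $(u,\mu_1,\mu_2)$

$$\min\ F(u)^\top G(u)\quad\text{s.t.}\quad AF(u)\ge0,\ \ BF(u)=0,\ \ G(u)=A^\top\mu_1+B^\top\mu_2,\ \ \mu_1\ge0 .$$

Its objective is nonnegative at feasible points, and vanishes there exactly when $u\in X^*$. The constraints are linear, so the Karush–Kuhn–Tucker conditions characterize the minimizers. They have the form (2.1) with
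$T=\begin{pmatrix}\tilde H&-\tilde A^\top\\ \tilde A&0\end{pmatrix}$.
Here $\tilde H\succeq0$ is the Hessian, $\tilde A$ is the matrix of the first three groups of constraints, and $C$ carries the sign conditions on $\mu_1$ and the multipliers. □

From now on we study a solvable problem (2.1), and write $\Sigma=\Sigma(h)$. Put

$$H=\tfrac12(T+T^\top),\qquad S=\tfrac12(T-T^\top),\qquad \mathcal T=\begin{pmatrix}H&S\\S&H\end{pmatrix}.$$

The matrix $\mathcal T$ is orthogonally similar to $\operatorname{diag}(T,T^\top)$, and its symmetric part is $\operatorname{diag}(H,H)$. The direction space of a convex set is the subspace parallel to its affine hull. A face of $C\times C$ has a direction space of the form $V=V_1\times V_2$. We write $\mathcal T_V=\Pi_V\mathcal T|_V$.

**Definition 2.1.** Fix $L>0$ with $L\ge\|T\|$. Let $\sigma$ be the least nonzero singular value of the maps $\mathcal T_V$, over all nonempty faces of $C\times C$. If all these maps vanish, let $\sigma=L$. Put $\kappa=L/\sigma$.

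Since there are finitely many faces, $1\le\kappa<\infty$. The number $\kappa$ does not depend on $h$, nor on the inequalities used to describe $C$. In Theorem 2.1(i) under (1.2), we have $\langle\mathcal T_Vz,z\rangle\ge\beta\|z\|^2$ on every $V$, and therefore

$$\sigma\ge\beta. \tag{2.2}$$

Dividing $T$ and $h$ by $L$ changes neither $\Sigma$ nor $\kappa$. **Up to Theorem 4.4 we therefore take $L=1$.** The residual is

$$R(x)=x-P_C[x-(Tx+h)].$$

In Theorem 2.1(i) with $m=n$, this is the residual $R(u,1/L)=F(u)-P_{\mathcal K}[F(u)-G(u)/L]$ of [19]. It vanishes exactly on $\Sigma$. It is $3$-Lipschitz in $x$ and $1$-Lipschitz in $h$, so for every $h'$,

$$\|R(x)\|\le3\operatorname{dist}(x,\Sigma(h'))+\|h'-h\|. \tag{2.3}$$

Finally, $\chi$ denotes $\kappa$. If $T$ is symmetric, $\chi$ may also be taken to be $\sqrt\kappa$.

## 3. Existence and Stability of the Solutions

An arbitrarily small change of $h$ can move $\Sigma(h)$ a long way. We now couple two copies of (2.1) so that each copy is stable under changes in the data of the other.

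Let $E=H^{1/2}$, so that $\|E\|\le1$. For $\xi=(x,\nu)$ put

$$\Phi(\xi)=\mathcal N_C(x)\times\{\nu\},\qquad J\xi=(Sx+E\nu,\,-Ex).$$

The matrix $J$ is skew-symmetric and $\|J\|\le2$. For $g=(a,e)$ and $g'=(a',e')$, problem $\mathcal P(g,g')$ is to find $\xi=(x,\nu)$ and $\eta=(y,\omega)$ with

$$0\in\Phi(\xi)+J\eta+g,\qquad 0\in\Phi(\eta)+J\xi+g'.$$

Let $Z(g,g')$ be the closed set of first components $\xi$ of its solutions.

The solutions are the saddle points, over $x,y\in C$, of the convex-concave function

$$\tfrac12\|\nu\|^2+\langle g,\xi\rangle+\langle\xi,J\eta\rangle-\tfrac12\|\omega\|^2-\langle g',\eta\rangle .$$

Hence they form a product set. Exchanging $(\xi,g)$ with $(\eta,g')$ leaves the problem unchanged, so

$$\text{the solution set of }\mathcal P(g,g')\text{ is }Z(g,g')\times Z(g',g). \tag{3.1}$$

In particular, $\xi\in Z(g,g)$ if and only if $(\xi,\xi)$ solves $\mathcal P(g,g)$. This gives

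$$Z(g,g)=\{(x,Ex-e):x\in\Sigma(a-Ee)\}. \tag{3.2}$$

The given problem corresponds to $g=g'=\bar g:=(h,0)$.

Eliminating $\nu=Ey-e$ and $\omega=Ex-e'$ turns $\mathcal P(g,g')$ into a problem for $z=(x,y)$:

$$0\in\mathcal Tz+b+\mathcal N_{C\times C}(z),\qquad b=b(g,g'):=(a-Ee',\ a'-Ee). \tag{3.3}$$

For $\bar b=(h,h)$, its solution set is $\Sigma\times\Sigma$.

Given a center $\bar z$ and $\gamma>0$, let $z_\gamma(b)$ be the unique solution of (3.3) with the term $\gamma(z-\bar z)$ added. It is Lipschitz in $b$. If $z^*$ solves (3.3), monotonicity gives $\langle z_\gamma(b)-\bar z,\,z_\gamma(b)-z^*\rangle\le0$, whence

$$\|z_\gamma(b)-\bar z\|\le\|z^*-\bar z\|. \tag{3.4}$$

Every cluster point of $z_\gamma(b)$ as $\gamma\to0$ solves (3.3).

**Lemma 3.1.** *Let $V=V_1\times V_2$ be the direction space of a face of $C\times C$. Let $W=\ker\mathcal T_V$, and let $W'$ be its orthogonal complement in $V$.*

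*(i) $W=W_1\times W_2$ with $W_1,W_2\subset\ker E$, and $W'$ is the range of $\mathcal T_V$.*

*(ii) If $z_\gamma(b)$ and $z_\gamma(b')$ lie in the relative interior of this face and $c=b-b'$, then*

$$z_\gamma(b)-z_\gamma(b')=-\gamma^{-1}\Pi_Wc+d,$$

*where $d\in W'$, $(\mathcal T_V+\gamma I)d=-\Pi_{W'}c$ and $\|d\|\le\kappa\|c\|$.*

*Proof.* (i) If $(x,y)\in W$, then $0=\langle\mathcal T(x,y),(x,y)\rangle=\|Ex\|^2+\|Ey\|^2$. Thus $W$ is cut out of $V$ by the conditions

$$Ex=0,\quad \Pi_{V_2}Sx=0,\qquad Ey=0,\quad\Pi_{V_1}Sy=0,$$

which separate in $x$ and $y$. Since $\mathcal T+\mathcal T^\top$ vanishes on $W$, so does $\mathcal T_V^\top$. By dimension, $\ker\mathcal T_V^\top=W$, so the range of $\mathcal T_V$ is $W'$.

(ii) The normal cones at the two points are orthogonal to $V$, and their difference lies in $V$. Subtracting the two inclusions and projecting onto $V$ gives

$$(\mathcal T_V+\gamma I)\big(z_\gamma(b)-z_\gamma(b')\big)=-\Pi_Vc .$$

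By (i), this equation splits along $W\oplus W'$. Finally, monotonicity gives $\sigma\|d\|\le\|\mathcal T_Vd\|\le\|(\mathcal T_V+\gamma I)d\|\le\|c\|$. □

We pass from one face to another by the following observation.

**(P)** *If a continuous function on an interval is $\Lambda$-Lipschitz on each of finitely many sets that cover the interval, then it is $\Lambda$-Lipschitz.*

Indeed, the sets may be replaced by their closures. Every $t'$ close enough to a given $t$ then lies in a common set with $t$. So the Lipschitz inequality holds locally at every point, and hence on the interval.

The next theorem is a global error bound whose constant does not involve the vectors.

**Theorem 3.2.** *Let $\xi\in Z(g,g_1)$, and suppose that $\mathcal P(g_2,g')$ is solvable for some $g_2$. Then $\mathcal P(g,g')$ is solvable and*

$$\operatorname{dist}(\xi,Z(g,g'))\le\chi\|g'-g_1\|.$$

*Proof.* Take as center $\bar z$ a solution of (3.3) with data $b(g,g_1)$ that corresponds to $\xi$. For any $g''$, write $z_\gamma(b(g,g''))=(x,y)$ and put $\xi_\gamma(g'')=(x,Ey-e)$. By (3.4), $\xi_\gamma(g_1)=\xi$. We claim that, whatever the center,

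$$\|\xi_\gamma(g')-\xi_\gamma(g_1)\|\le\chi\|g'-g_1\|. \tag{3.5}$$

By (P), it suffices to compare two points of the segment $[g_1,g']$ for which $z_\gamma$ lies in the relative interior of the same face. Let $(\dot a,\dot e)$ be their difference. In Lemma 3.1 we then have $c=(-E\dot e,\dot a)$.

Since $W_1\subset\ker E$, the first component of $\Pi_Wc$ is zero. Its second component lies in $W_2\subset\ker E$. The term $\gamma^{-1}\Pi_Wc$ therefore affects neither $x$ nor $Ey$. Writing $d=(d_1,d_2)$, the change in $\xi_\gamma$ is $(d_1,Ed_2)$, and

$$\|(d_1,Ed_2)\|\le\|d\|\le\kappa\|c\|\le\kappa\|(\dot a,\dot e)\|.$$

If $T$ is symmetric, the equation for $d$ decouples and gives $\sigma\|d_i\|^2\le\|Ed_i\|^2\le|\langle c_i,d_i\rangle|$ for $i=1,2$. For $i=1$ we get $\|Ed_1\|\le\|\dot e\|$, so $\|d_1\|\le\sqrt\kappa\,\|\dot e\|$. For $i=2$ we get $\|Ed_2\|^2\le\sqrt\kappa\,\|\dot a\|\,\|Ed_2\|$. So the factor $\sqrt\kappa$ suffices in this case, and (3.5) is proved.

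By (3.5), the $x$-component of $z_\gamma(b(g,g'))$ stays bounded as $\gamma\to0$. By (3.5) with the two copies exchanged, its $y$-component is within $\chi\|g-g_2\|$ of the $y$-component of $z_\gamma(b(g_2,g'))$. The latter is bounded by (3.4). Thus $z_\gamma(b(g,g'))$ has a cluster point, which yields a solution of $\mathcal P(g,g')$. Passing to the limit in (3.5) completes the proof. □

We also need a local error bound. Bounds of this type are due to Robinson [15]; the proof below identifies the constant.

**Lemma 3.3.** *There is $\delta\in(0,\infty]$, depending on $T,h,C$, with the following property. If $z$ solves (3.3) with $\|b-\bar b\|\le\delta$, then*

$$\operatorname{dist}(z,\Sigma\times\Sigma)\le\kappa\|b-\bar b\|.$$

*If $T$ is positive definite on the direction space of $C$, then $\delta=\infty$ is allowed.*

*Proof.* For a face $\mathcal F$ of $C\times C$, let $\mathcal N_{\mathcal F}$ be the normal cone at its relative interior points. Define the polyhedron

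$$\Gamma_{\mathcal F}=\{(b',z'):z'\in\mathcal F,\ -\mathcal Tz'-b'\in\mathcal N_{\mathcal F}\}.$$

Together, these polyhedra form the graph of the solution map of (3.3). Let $B_{\mathcal F}$ be the projection of $\Gamma_{\mathcal F}$ onto the first factor; it is closed. Choose $\delta>0$ so that every $B_{\mathcal F}$ meeting the closed $\delta$-ball about $\bar b$ contains $\bar b$.

Put $c=b-\bar b$ and $b_t=\bar b+tc$, and take $z$ as center. Some $\Gamma_{\mathcal F}$ contains $(b,z)$, and hence also a point $(\bar b,z^*)$. By convexity, $z^*+t(z-z^*)$ solves (3.3) with data $b_t$. By (3.4), $z_\gamma(b_t)$ is bounded uniformly in $\gamma$ and $t\in[0,1]$.

Fix $t_0\in(0,1)$. If $z_\gamma(b_t)$ lies in the relative interior of $\mathcal F$, then $b_t+\gamma(z_\gamma(b_t)-z)\in B_{\mathcal F}$. So for small $\gamma$, the only faces that occur for $t\in[t_0,1]$ are those for which $B_{\mathcal F}$ meets $\{b_t:t_0\le t\le1\}$.

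Such a set $B_{\mathcal F}$ contains both $\bar b$ and some $b_t$ with $t>0$. Subtracting the two corresponding inclusions shows that $\Pi_Vc$ lies in the range of $\mathcal T_V$, that is, $\Pi_Wc=0$. Since $z_\gamma(b_1)=z$, Lemma 3.1 and (P) give

$$\|z_\gamma(b_{t_0})-z\|\le\kappa\|c\|.$$

Take cluster points, first as $\gamma\to0$ and then as $t_0\to0$.

In the positive definite case, $W=\{0\}$ for every face. Lemma 3.1 and (P) then give $\|z_\gamma(\bar b)-z\|\le\kappa\|c\|$ for every $c$, and we let $\gamma\to0$. □

## 4. Algorithm and Convergence

For a weight $\lambda>0$, put $\tau=\lambda/4$ and $\tau'=1/(4\lambda)$. A *step* is the map $U_\lambda:(x,v,y,w)\mapsto(x^+,v^+,y^+,w^+)$ given by

$$
\begin{aligned}
x^+&=P_C[x-\tau(Sy+Hw+h)], & v^+&=\frac{v+\tau y}{1+\tau},\\
y^+&=P_C\big[y-\tau'\big(S(2x^+-x)+H(2v^+-v)+h\big)\big], & w^+&=\frac{w+\tau'(2x^+-x)}{1+\tau'}.
\end{aligned}
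\tag{4.1}
$$

A *run* of length $\ell$ from a quadruple $\zeta^1$ computes

$$\zeta^{t+1}=\frac2{t+2}\,\zeta^1+\frac t{t+2}\,U_\lambda\zeta^t,\qquad t=1,\dots,\ell-1, \tag{4.2}$$

and returns $U_\lambda\zeta^\ell$.

**Algorithm 4.1.**

*Initial Step.* Choose any $x^0$ and an integer $\ell\ge3200\chi$. For all $i,j\ge1$, put $(x_{0j},v_{0j})=(y_{i0},w_{i0})=(x^0,x^0)$. Set $s:=1$.

*Iterative Step.* For each pair $i,j\ge1$ with $i+j=s+1$, perform a run of length $\ell$ and weight $\lambda=32^{\,j-i}$ from

$$(x_{i-1,j},\ v_{i-1,j},\ y_{i,j-1},\ w_{i,j-1}),$$

and call its output $(x_{ij},v_{ij},y_{ij},w_{ij})$. If $s=2k-1$, put $x^k=x_{kk}$. Increase $s$ by one and repeat.

**Remark 4.1.** Since $Sy+Hw=\frac12T(w+y)+\frac12T^\top(w-y)$, a step costs two projections and two products with each of $T$ and $T^\top$. The matrix $E$ is never formed. The $s$ runs of one iterative step are independent, and we call one step in each of them a *round*. The point $x^k$ is available after $(2k-1)\ell$ rounds, comprising $k(2k-1)\ell$ steps. The storage is $O(k)$ vectors.

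**Remark 4.2.** The number $\sigma$ may be very small and hard to compute. Suppose instead that a bound on $\operatorname{dist}(x^0,\Sigma)$ is known. Theorem 4.3 then fixes the $k$ needed for a target residual, and one may double $\ell$ until the target is met. This costs only a constant factor. We have not optimized the constant $3200$.

In the analysis we identify $(x,v,y,w)$ with $\zeta=(\xi,\eta)$, where $\xi=(x,Ev)$ and $\eta=(y,Ew)$. Then (4.1) reads

$$\xi^+=(I+\tau\Phi)^{-1}\big(\xi-\tau(J\eta+\bar g)\big),\qquad \eta^+=(I+\tau'\Phi)^{-1}\big(\eta-\tau'(J(2\xi^+-\xi)+\bar g)\big). \tag{4.3}$$

These formulas define $U_\lambda$ for all pairs $(\xi,\eta)$. Introduce the monotone operator

$$\mathcal A(\xi,\eta)=\big(\Phi(\xi)+J\eta+\bar g,\ \Phi(\eta)+J\xi+\bar g\big).$$

Thus $r=(r_1,r_2)\in\mathcal A(\zeta)$ means that $\zeta$ solves $\mathcal P(\bar g-r_1,\bar g-r_2)$. We use the mutually dual norms

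$$\|\zeta\|_\lambda^2=\lambda^{-1}\|\xi\|^2+\lambda\|\eta\|^2,\qquad\|r\|_{\lambda,*}^2=\lambda\|r_1\|^2+\lambda^{-1}\|r_2\|^2 .$$

The first lemma adapts the estimate of Sabach and Shtern [16] to a comparison point that is only an approximate solution.

**Lemma 4.1.** *Let $\hat\zeta$ be the output of a run from $\zeta^1$, and let $\bar r\in\mathcal A(\bar\zeta)$. Then there is $r\in\mathcal A(\hat\zeta)$ with*

$$\|r\|_{\lambda,*}\le\frac{48}{\ell+2}\|\zeta^1-\bar\zeta\|_\lambda+\frac4{\sqrt3}\|\bar r\|_{\lambda,*}.$$

*If $\bar r=0$, then also $\|\hat\zeta-\bar\zeta\|_\lambda\le\sqrt3\,\|\zeta^1-\bar\zeta\|_\lambda$.*

*Proof.* Write $U=U_\lambda$, and let
$Q=\begin{pmatrix}\tau^{-1}I&-J\\J&\tau'^{-1}I\end{pmatrix}$.
This matrix is symmetric. Since $|2\langle\xi,J\eta\rangle|\le2\|\zeta\|_\lambda^2$,

$$2\|\zeta\|_\lambda^2\le\|\zeta\|_Q^2\le6\|\zeta\|_\lambda^2,\qquad \tfrac16\|r\|_{\lambda,*}^2\le\|r\|_{Q^{-1}}^2\le\tfrac12\|r\|_{\lambda,*}^2. \tag{4.4}$$

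Formula (4.3) says that $Q(\zeta-U\zeta)\in\mathcal A(U\zeta)$. By monotonicity of $\mathcal A$, the map $U$ is nonexpansive in $\|\cdot\|_Q$, and

$$\rho:=\|\bar\zeta-U\bar\zeta\|_Q\le\|\bar r\|_{Q^{-1}}.$$

Put $\Delta=\|\zeta^1-\bar\zeta\|_Q$. Induction in (4.2) gives

$$\|\zeta^t-\bar\zeta\|_Q\le\Delta+\tfrac{t-1}3\rho,$$

because $\frac t{t+2}\big(\frac{t-1}3+1\big)=\frac t3$. For $\rho=0$, this and (4.4) prove the last assertion. In general it gives

$$\|U\zeta^t-\zeta^1\|_Q\le\Lambda:=2\Delta+\tfrac{\ell+2}3\rho,\qquad 1\le t\le\ell .$$

Define $\zeta^{\ell+1}$ by (4.2) as well, and put $\alpha_t=\|\zeta^{t+1}-\zeta^t\|_Q$. Then $\alpha_1\le\Lambda/3$, and for $t\ge2$,

$$\zeta^{t+1}-\zeta^t=\frac t{t+2}(U\zeta^t-U\zeta^{t-1})+\frac2{(t+1)(t+2)}(U\zeta^{t-1}-\zeta^1).$$

Hence $(t+1)(t+2)\alpha_t\le t(t+1)\alpha_{t-1}+2\Lambda$. Summing gives $\alpha_\ell\le2\Lambda/(\ell+2)$. Consequently

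$$\|\zeta^\ell-U\zeta^\ell\|_Q\le\alpha_\ell+\frac{2\Lambda}{\ell+2}\le\frac{8\Delta}{\ell+2}+\frac43\rho .$$

Take $r=Q(\zeta^\ell-U\zeta^\ell)$ and apply (4.4). □

Let $D=\operatorname{dist}(x^0,\Sigma)$, and define

$$\varepsilon_{ij}=\frac{\sqrt2\,D}{\chi}\,4^i8^{-j}.$$

**Lemma 4.2.** *For all $i,j\ge1$, there is $r\in\mathcal A(\xi_{ij},\eta_{ij})$ with*

$$\|r\|_{\lambda,*}\le\sqrt{\varepsilon_{ij}\varepsilon_{ji}},\qquad\lambda=32^{\,j-i}. \tag{4.5}$$

*Proof.* We prove (4.5) by induction on $i+j$, together with two further statements.

- (a$_{ij}$) For some $g$ with $\|g-\bar g\|\le\varepsilon_{ij}$, we have $\operatorname{dist}(\xi_{ij},Z(g,\bar g))\le\chi\varepsilon_{ji}$.
- (b$_{ij}$) For some $g'$ with $\|g'-\bar g\|\le\varepsilon_{ji}$, we have $\operatorname{dist}(\eta_{ij},Z(g',\bar g))\le\chi\varepsilon_{ij}$.

Each statement includes that the set in it is nonempty. By (3.2), the point $(x^0,Ex^0)$ is within $\sqrt2D$ of $Z(\bar g,\bar g)$. So (a$_{0j}$) and (b$_{i0}$) hold with $g=g'=\bar g$.

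Let $i,j\ge1$. Abbreviate $\varepsilon=\varepsilon_{ij}$, $\varepsilon'=\varepsilon_{ji}$ and $\theta=\sqrt{\varepsilon\varepsilon'}$. Since $\varepsilon'=\lambda\varepsilon$, we have $\theta=\sqrt\lambda\,\varepsilon=\varepsilon'/\sqrt\lambda$. The run starts at $\zeta^1=(\xi_{i-1,j},\eta_{i,j-1})$. By (a$_{i-1,j}$) and (b$_{i,j-1}$), there are $g$ and $g'$ with

$$
\begin{aligned}
\|g-\bar g\|&\le\varepsilon/4, & \operatorname{dist}(\xi_{i-1,j},Z(g,\bar g))&\le8\chi\varepsilon',\\
\|g'-\bar g\|&\le\varepsilon'/4, & \operatorname{dist}(\eta_{i,j-1},Z(g',\bar g))&\le8\chi\varepsilon .
\end{aligned}
$$

In particular, $\mathcal P(\bar g,g)$ and $\mathcal P(\bar g,g')$ are solvable. Applying Theorem 3.2 to the nearest points of $Z(g,\bar g)$ and $Z(g',\bar g)$ yields

$$\operatorname{dist}(\xi_{i-1,j},Z(g,g'))\le\tfrac{33}4\chi\varepsilon',\qquad\operatorname{dist}(\eta_{i,j-1},Z(g',g))\le\tfrac{33}4\chi\varepsilon .$$

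By (3.1), the two points attaining these distances form a solution $\bar\zeta$ of $\mathcal P(g,g')$. Hence $\bar r=(\bar g-g,\bar g-g')\in\mathcal A(\bar\zeta)$, and

$$\|\zeta^1-\bar\zeta\|_\lambda\le\tfrac{33}4\sqrt2\,\chi\theta,\qquad\|\bar r\|_{\lambda,*}\le\tfrac{\sqrt2}4\theta .$$

Lemma 4.1 and $\ell\ge3200\chi$ give $r\in\mathcal A(\xi_{ij},\eta_{ij})$ with

$$\|r\|_{\lambda,*}\le\Big(\frac{396\sqrt2}{3200}+\sqrt{\frac23}\Big)\theta\le(0.176+0.817)\,\theta\le\theta .$$

This is (4.5). It implies $\|r_1\|\le\varepsilon$ and $\|r_2\|\le\varepsilon'$.

Now $\xi_{ij}\in Z(\bar g-r_1,\bar g-r_2)$, and $\mathcal P(\bar g,\bar g)$ is solvable. Theorem 3.2 gives $\operatorname{dist}(\xi_{ij},Z(\bar g-r_1,\bar g))\le\chi\varepsilon'$, which is (a$_{ij}$). The same argument for $\eta_{ij}\in Z(\bar g-r_2,\bar g-r_1)$ gives (b$_{ij}$). □

We can now prove the main result.

**Theorem 4.3.** *Let $T$ be monotone with $\|T\|\le1$, let $C$ be a polyhedron, and let (2.1) be solvable. Run Algorithm 4.1 from any $x^0$, and put $D_k=2^{1-k}\operatorname{dist}(x^0,\Sigma)$. For every $k\ge1$, there is a vector $h^k$ with*

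$$\|h^k-h\|\le D_k/\chi,\qquad\operatorname{dist}(x^k,\Sigma(h^k))\le D_k .$$

*Moreover,*

$$\|R(x^k)\|\le2^{3-k}\operatorname{dist}(x^0,\Sigma). \tag{4.6}$$

*Thus, for $\ell=\lceil3200\chi\rceil$ and $0<\varepsilon\le\frac12$, a residual of at most $\varepsilon\operatorname{dist}(x^0,\Sigma)$ is reached in $O(\chi\log(1/\varepsilon))$ rounds and $O(\chi\log^2(1/\varepsilon))$ steps, with absolute constants.*

*Proof.* For $i=j=k$ the weight is $1$. Lemma 4.2 gives $r\in\mathcal A(\xi_{kk},\eta_{kk})$ with

$$\sqrt2\,\|r\|\le\sqrt2\,\varepsilon_{kk}=D_k/\chi. \tag{4.7}$$

Put $g=\bar g-r_1=(a,e)$ and $g'=\bar g-r_2$. Then $\xi_{kk}\in Z(g,g')$, and $\mathcal P(g',g)$ is solvable by symmetry. Theorem 3.2 gives

$$\operatorname{dist}(\xi_{kk},Z(g,g))\le\chi\|r_1-r_2\|\le D_k .$$

Put $h^k=a-Ee$. By (3.2), $\operatorname{dist}(x^k,\Sigma(h^k))\le D_k$. Also $\|h^k-h\|\le\sqrt2\|r_1\|\le D_k/\chi$. Now (2.3) gives $\|R(x^k)\|\le4D_k$, which is (4.6). The counts follow from Remark 4.1. □

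We turn to the distance from $\Sigma$ itself. By a *restart* we mean the map $x^0\mapsto x^1$ of Algorithm 4.1. It consists of one run of weight $1$.

**Theorem 4.4.** *In the setting of Theorem 4.3, let $\chi=\kappa$, and let $\delta$ be as in Lemma 3.3.*

*(i) If $D_k\le\delta$, then $\operatorname{dist}(x^k,\Sigma)\le D_k$.*

*(ii) If $\operatorname{dist}(x^0,\Sigma)\le\delta$, then $\operatorname{dist}(x^1,\Sigma)\le\frac1{20}\operatorname{dist}(x^0,\Sigma)$. Repeated restarts from such a point converge to a solution, and their distance from $\Sigma$ decreases Q-linearly.*

*(iii) Let $\ell=\lceil3200\kappa\rceil$. For $k=1,2,4,\dots$, compute $x^k$ and apply $k^2$ restarts to a copy of it. With $D=\operatorname{dist}(x^0,\Sigma)$ and $\log_+=\max\{\log,0\}$, this procedure produces a point within $\varepsilon$ of $\Sigma$ after*

$$O\Big(\kappa\big[1+\log_+^2(D/\delta)+\log_+(D/\varepsilon)\big]\Big) \tag{4.8}$$

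*steps. It uses no knowledge of $D$ or $\delta$.*

*Proof.* Let $r\in\mathcal A(\xi,\eta)$. The corresponding $(x,y)$ solves (3.3) with $b=b(\bar g-r_1,\bar g-r_2)$, and $\|b-\bar b\|\le\sqrt2\|r\|$. By Lemma 3.3,

$$\sqrt2\,\|r\|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(x,\Sigma)\le\sqrt2\,\kappa\|r\|. \tag{4.9}$$

Together with (4.7), this proves (i).

For (ii), let $x^*$ be the point of $\Sigma$ nearest to $x^0$. Apply Lemma 4.1 with $\bar\zeta=((x^*,Ex^*),(x^*,Ex^*))$ and $\bar r=0$. Since $\|\zeta^1-\bar\zeta\|\le2D$,

$$\sqrt2\,\|r\|\le\frac{96\sqrt2\,D}{3200\,\kappa}\le\frac D{20\kappa}\le\delta .$$

The contraction follows from (4.9). Lemma 4.1 also gives $\|x^1-x^0\|\le(1+2\sqrt3)D$. So the displacements of successive restarts are summable, and the restarts converge to a point of $\Sigma$.

For (iii), take the first power of two $k$ with $D_k\le\delta$ and $20^{-k^2}D\le\varepsilon$. By (i) and (ii), the point produced for this $k$ is within $\varepsilon$ of $\Sigma$. The work up to then is $O(\ell k^2)$ steps, which gives (4.8). □

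Finally we return to the GLCP, in its original units.

**Corollary 4.5.** *Let Assumption 2.1 hold.*

*(i) Let $M$ be square and nonsingular. Use Theorem 2.1(i), with $x^0=F(u^0)$ and $u^k=M^{-1}(x^k-p)$. Then*

$$\|R(u^k,1/L)\|\le2^{3-k}\|M\|\operatorname{dist}(u^0,X^*).$$

*One value of $\ell$, determined by $NM^{-1}$, $L$ and $\mathcal K$, serves for all $u^0$ and all $p,q$ for which the GLCP is solvable.*

*(ii) Let $M$ have full column rank and let (1.2) hold. Use Theorem 2.1(i) and $\ell=\lceil3200L/\beta\rceil$. From every starting point, each restart divides $\|M(u-u^*)\|$ by at least $20$.*

*(iii) For arbitrary $M$ and $N$, use Theorem 2.1(ii). A point within $\varepsilon$ of $X^*$ is found in the number of steps (4.8), where $D$ and $\delta$ refer to the reformulation. Here $\kappa$ depends only on $M,N,A,B$ and $L$. No matrix is inverted, and every projection acts coordinate by coordinate.*

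*Proof.* Part (i) is (4.6). Part (ii) follows from (2.2) and Theorem 4.4(ii) with $\delta=\infty$. Part (iii) follows from Theorem 4.4(iii), since coordinate projections do not increase distances. □

The order $L/\beta$ in part (ii) improves on [19], but it is already known for extragradient methods [20]. The new content is the uniform bound when (1.2) fails.

## 5. Examples

The following examples are analytical; we report no numerical experiments.

**Example 5.1.** Let $M=I$, $N=\operatorname{diag}(1,0)$, $\mathcal K=\mathbb R_+^2$, $p=0$ and $q=(0,\varepsilon)^\top$, with $0<\varepsilon<\frac12$. Start at $u^0=(0,1)^\top$. Here $L=\sigma=1$, and the residual at $(0,t)^\top$, $t\ge0$, has norm $\min\{t,\varepsilon\}$.

An iteration of the method of [19] decreases $t$ by at most $2\varepsilon$. So does an extragradient iteration with stepsize at most $1$. Both methods therefore need at least $(1-\varepsilon)/(2\varepsilon)$ iterations to bring the residual below $\varepsilon$. Algorithm 4.1 needs $O(\log^2(1/\varepsilon))$ steps.

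**Example 5.2.** Let $C=\mathbb R^m_+$. Let $T$ be the Laplacian of a connected directed graph in which each vertex has equal in-degree and out-degree, at most $d$. This matrix is monotone, singular and in general nonsymmetric, and $\|T\|\le2d$. We have

$$\langle Hx,x\rangle=\tfrac12\sum_{\text{arcs }(i,j)}(x_i-x_j)^2,$$

and both $H$ and $S$ annihilate the constant vectors.

Suppose that $x$ has a zero coordinate or is orthogonal to the constants. The Cauchy–Schwarz inequality along a path gives $x_i^2\le2m\langle Hx,x\rangle$ for every $i$. Hence $\langle\mathcal T_Vz,z\rangle\ge\|z\|^2/(2m^2)$ on the orthogonal complement of each kernel. With $L=2d$ we obtain $\kappa\le4dm^2$, although (1.2) fails.

**Example 5.3.** For a linear program in inequality form with nonnegative variables and constraint matrix $\tilde A\neq0$, the set $C$ is an orthant and
$T=\begin{pmatrix}0&-\tilde A^\top\\\tilde A&0\end{pmatrix}$.
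Then $\sigma$ is the least nonzero singular value of a submatrix of $\tilde A$.

Let $\tilde A$ be totally unimodular of rank $r$. The inverse of any nonsingular submatrix has entries in $\{0,\pm1\}$, so $\sigma\ge1/r$. Theorem 4.3 gives $O(r\|\tilde A\|\log^2(1/\varepsilon))$ steps for every right-hand side and cost for which the program has a solution. This may be compared with the bound of [3] quoted in Section 1, although accuracy is measured differently there.

**Example 5.4.** The standard chain construction [14, 8] shows that the order $\kappa$ is needed. Let $C=\mathbb R^m$, $x^0=0$, $0<\beta<\frac12$ and $c=(1-\beta)/2$. Let $T$ be tridiagonal, with diagonal $\beta$, superdiagonal $c$ and subdiagonal $-c$. Then $\|T\|\le1$ and $\kappa\le1/\beta$.

Let $\rho$ be the positive root of $c\rho^2+\beta\rho-c=0$, so that $1-2\beta\le\rho<1$. Put $h=(-c/\rho,0,\dots,0)^\top$. The vector $(1,\rho,\dots,\rho^{m-1})^\top$ solves $Tx+h=0$ up to a defect of norm $c\rho^m$. It is therefore within $c\rho^m/\beta$ of the solution.

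Consider any method that forms linear combinations of $h$ and of products with $T$ and $T^\top$. After $t$ successive batches of products, of any size, only the first $t+1$ coordinates can be nonzero. As $m\to\infty$, its relative error is at least $\rho^{t+1}-o(1)$, and its residual is at least $\beta$ times its error. So no such method has a ratio better than $1-2\beta$ per batch on the class $\kappa\le1/\beta$. On this class, Algorithm 4.1 has ratio $1-\Omega(\beta)$ per round.

## References

[1] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Programming*, **201** (2023), 133–184.

[2] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, **40** (2011), 120–145.

[3] R. Cole, C. Hertrich, Y. Tao, L.A. Végh, A first order method for linear programming parameterized by circuit imbalance, arXiv:2311.01959.

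[4] F. Facchinei, J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[5] N. Ghoussoub, *Self-dual Partial Differential Systems and Their Variational Principles*, Springer, New York (2009).

[6] B.S. He, A modified projection and contraction method for a class of linear complementarity problems, *J. Comput. Math.*, **14** (1996), 54–63.

[7] B.S. He, X.M. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, *SIAM J. Imaging Sci.*, **5** (2012), 119–149.

[8] A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas, Linear lower bounds and conditioning of differentiable games, arXiv:1906.07300.

[9] G. Lan, Y. Zhou, An optimal randomized incremental gradient method, *Math. Programming*, **171** (2018), 167–215.

[10] H. Lu, J. Yang, A practical and optimal first-order method for large-scale convex quadratic programming, arXiv:2311.07710.

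[11] H. Lu, J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.

[12] Z.Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.*, **2** (1992), 43–54.

[13] O.L. Mangasarian, T.H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, *SIAM J. Control Optim.*, **25** (1987), 583–595.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).

[15] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Study*, **14** (1981), 206–214.

[16] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.

[17] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.

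[18] H.C. Sun, Y.J. Wang, L.Q. Qi, Global error bound for the generalized linear complementarity problem over a polyhedral cone, *J. Optim. Theory Appl.*, **142** (2009), 417–429.

[19] H. Sun, H. Zhou, Q. Ren, A projection-type method for the generalized linear complementarity problem over a polyhedral cone, *Int. J. Pure Appl. Math.*, **36**, No. 3 (2007), 321–336.

[20] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237–252.
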